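# On the limits of moment matrix optimality conditions for semi-infinite convex conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the data of a semi-infinite convex conic program are polynomials of degree at most $d$ on $[0,1]$, the approximate optimality conditions of Alzalg and Oulha involve the multipliers only through $d+1$ moments. For semidefinite constraints, block Hankel matrices describe the admissible moments. We determine the cones for which a linear matrix inequality in the moments, without auxiliary variables, can do the same. For $d\ge 10$, a proper cone admits such an inequality if and only if it is a symmetric cone with no exceptional factor. For every other proper cone and $d\ge10$, no such inequality of any order is valid even up to a small shrinking of the cone. For the $n$-dimensional second-order cone, validity up to a shrinking by the factor $1-\delta$ requires order $\exp(\Omega(\min\{n,d^{1/2},\delta^{-1/4}\}))$. As an example, we compute the least possible shrinking for the three-dimensional $p$-norm cones when $d\ge4$.

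**Keywords** Symmetric cone optimization · Semi-infinite programming · Approximate optimality conditions · Moment cones · Linear matrix inequalities

**Mathematics Subject Classification** 90C22 · 90C34 · 90C46 · 17C20 · 44A60

## 1 Introduction

Duality and approximate optimality theorems for robust semidefinite programs were obtained by Jeyakumar and Li [1] and by Lee and Lee [2]. Alzalg and Oulha [3] formulated such theorems for semi-infinite multi-objective programs over arbitrary symmetric cones. Their conditions call for a family of multipliers $z^{(t)}$ indexed by an infinite set $T$. It is natural to ask whether this family can be replaced by one finite matrix condition, and whether symmetry of the cone matters.

Suppose that $T=[0,1]$ and that the data are polynomials in $t$. For the semidefinite cone, the replacement is classical and uses block Hankel matrices [4], whose dual form is a sum-of-squares representation [5]. Sums of squares in Jordan algebras and more general algebras were studied by Kojima and Muramatsu [6] and by Papp and Alizadeh [7]. Kapelevich, Coey and Vielma [8] noted that $(1+t^2,1-t^2,2t)$ lies in the second-order cone but is not a sum of Jordan squares. Thus the most obvious matrix condition is inexact. We know of no earlier result that rules out the other candidates.

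Lower bounds for linear matrix inequalities are known for other objects. Netzer and Thom [9] used Clifford algebras to obtain exponential bounds for determinantal representations of powers of a quadratic. Raghavendra et al. [10] showed by counting that some hyperbolicity cones require exponential order, even when an exponentially small error is allowed. A hyperbolicity cone with no such description was constructed in [11].

In this paper, we identify the cones for which the replacement is possible, and we prove that it can be exponentially expensive for second-order cones. Throughout, $\mathcal K\subset\mathbb R^n$ is a proper cone, that is, a closed pointed convex cone with nonempty interior. We call it *symmetric* if it is linearly isomorphic to the cone of squares of a Euclidean Jordan algebra [12]. The *exceptional cone* is the cone of squares of the $3\times3$ Hermitian octonion matrices. Table 1 collects our notation.

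**Table 1** Notation

| Notation | Meaning |
|---|---|
| $y\bullet z$, $\mathcal K^*$ | The inner product and the dual cone |
| $e$, $u$ | Fixed points of $\operatorname{int}\mathcal K$ and $\operatorname{int}\mathcal K^*$ with $u\bullet e=1$ |
| $S_\delta y$ | $(1-\delta)y+\delta(u\bullet y)e$, where $0\le\delta<1$ |
| $\mathcal K_\delta$ | The shrunken cone $S_\delta\mathcal K\subseteq\mathcal K$ |
| $\mathbb S^N$, $\mathbb S^N_+$ | Real symmetric and positive semidefinite matrices of order $N$ |
| $\mathcal E^n_+$ | The second-order cone in $\mathbb R^n$, with $e=u=(1;0)$ |
| $\mathcal P_d(\mathcal K)$ | Polynomials $p(t)=\sum_{j=0}^d t^jp_j$ with $p([0,1])\subseteq\mathcal K$ |
| $\langle s,p\rangle$ | $\sum_j s_j\bullet p_j$, for $s=(s_0,\dots,s_d)\in(\mathbb R^n)^{d+1}$ |

We consider the semi-infinite multi-objective conic program

$$
\text{(SIMCP)}\quad
\begin{cases}
\min & (f_1(x),\dots,f_q(x))\\
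\text{s.t.} & a(t,x):=a_0(t)+\sum_{i=1}^m x_ia_i(t)\in\mathcal K,\quad t\in T=[0,1],
\end{cases}
$$

where each $f_k:\mathbb R^m\to\mathbb R$ is convex, under two assumptions.

**Assumption 1.1** Each $a_i$ is a polynomial of degree at most $d$.

**Assumption 1.2** Some $x$ satisfies $a(t,x)\in\operatorname{int}\mathcal K$ for all $t\in T$.

For symmetric $\mathcal K$, this is the problem of [3] with one-point uncertainty sets. Our negative results therefore apply to any class of robust problems that contains it. As in the proofs of [3], a feasible $\bar x$ is an *$\epsilon$-solution* if $F(x)\ge F(\bar x)-\epsilon$ for all feasible $x$, where $F=\sum_kf_k$.

Define the *moment cone*

$$
\mathcal M_d(\mathcal K):=\Big\{\sum_{t\in T}\big(z^{(t)},tz^{(t)},\dots,t^dz^{(t)}\big):\ z^{(t)}\in\mathcal K^*,\text{ finitely many nonzero}\Big\}.
$$

The conditions of [3, Theorem 3.1] then ask for $s\in\mathcal M_d(\mathcal K)$, numbers $\epsilon_k\ge0$, and $\epsilon_k$-subgradients $\xi_k\in\partial_{\epsilon_k}f_k(\bar x)$ such that

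$$
\sum_k\xi_k=\big(\langle s,a_1\rangle,\dots,\langle s,a_m\rangle\big),\qquad
\sum_k\epsilon_k+\langle s,a(\cdot,\bar x)\rangle\le\epsilon. \tag{1}
$$

**Definition 1.1** A linear map $\Phi:(\mathbb R^n)^{d+1}\to\mathbb S^N$ is a *$\delta$-accurate moment matrix* for $\mathcal K$, of degree $d$ and order $N$, if

$$
\mathcal M_d(\mathcal K)\subseteq\{s:\Phi(s)\succeq0\}\subseteq\mathcal M_d(\mathcal K_\delta).
$$

It is *exact* if $\delta=0$.

No Hankel structure is required of $\Phi$. By duality, the definition covers every Gram matrix certificate, meaning every linear image of $\mathbb S^N_+$ that lies between $\mathcal P_d(\mathcal K_\delta)$ and $\mathcal P_d(\mathcal K)$. It does not cover descriptions of the moment cone with auxiliary variables (see Remark 4.1).

In Sect. 2, we relate moment matrices to optimality conditions and extract a finite configuration of vectors from any moment matrix. Section 3 characterizes the cones that have moment matrices. Section 4 proves the lower bound for second-order cones, and Sect. 5 treats the $p$-norm cones in $\mathbb R^3$.

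## 2 The moment cone and its matrices

This section supplies the tools for both main theorems. The cone $\mathcal M_d(\mathcal K)$ is generated by a compact subset of the hyperplane $s_0\bullet e=1$, and it spans $(\mathbb R^n)^{d+1}$. It is therefore proper. It and $\mathcal P_d(\mathcal K)$ are dual to each other.

We first show that Definition 1.1 is exactly what an optimality theorem requires.

**Lemma 2.1** *A linear map $\Phi$ is $\delta$-accurate if and only if the following hold for every instance of SIMCP, every feasible $\bar x$ and every $\epsilon\ge0$.*

*(i) If $\bar x$ is an $\epsilon$-solution, then (1) has a solution with $\Phi(s)\succeq0$.*

*(ii) If (1) has a solution with $\Phi(s)\succeq0$, then $F(x)\ge F(\bar x)-\epsilon$ whenever $a(t,x)\in\mathcal K_\delta$ for all $t\in T$.*

**Proof** Let $\Phi$ be $\delta$-accurate and let $\bar x$ be an $\epsilon$-solution. By Assumption 1.2 and Lagrange duality, some $s\in\mathcal M_d(\mathcal K)$ satisfies $F(x)-\langle s,a(\cdot,x)\rangle\ge F(\bar x)-\epsilon$ for all $x$. Hence $(\langle s,a_i\rangle)_{i=1}^m\in\partial_{\epsilon'}F(\bar x)$, where $\epsilon'=\epsilon-\langle s,a(\cdot,\bar x)\rangle\ge0$. The sum rule for approximate subdifferentials [13] gives (i).

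In (ii), we have $\langle s,a(\cdot,x)\rangle\ge0$, and so

$$
F(x)-F(\bar x)\ge\langle s,a(\cdot,x)\rangle-\langle s,a(\cdot,\bar x)\rangle-\sum_k\epsilon_k\ge-\epsilon .
$$

For the converse, fix $s$. Take $x\in(\mathbb R^n)^{d+1}$, $a(t,x)=\sum_jt^jx_j$, the single objective $\langle s,x\rangle$, $\bar x=0$ and $\epsilon=0$. The only vector satisfying (1) is $s$ itself, so (i) and (ii) give the two inclusions of Definition 1.1. $\square$

For the last instance, the characteristic cone of [3] is $\mathcal M_d(\mathcal K)\times(-\infty,0]$, which is closed and convex. The obstructions below thus occur when the constraint qualification holds.

The next lemma magnifies a moment matrix near a point of constant rank. Related localization arguments appear in [11, 14].

**Lemma 2.2** *Suppose that $\mathcal K$ has a $\delta$-accurate moment matrix of degree $d$ and order $N$. Then there are $\rho\le N$ and a linear map $\phi:\mathbb R^n\to\mathbb S^\rho$, with $\phi(\mathcal K^*)\subseteq\mathbb S^\rho_+$ and $\phi(u)=I$, that have the following property. For every polynomial $p$ of degree at most $d$ with $p(\mathbb R)\subseteq\mathcal K$, there is a $\rho\times N$ matrix polynomial $U$ such that*

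$$
z\bullet S_\delta p(\tau)=\operatorname{tr}\big(U(\tau)^{\mathsf T}\phi(z)U(\tau)\big)\qquad(z\in\mathbb R^n,\ \tau\in\mathbb R). \tag{2}
$$

**Proof** We use twice the fact that $A\pm B\succeq0$ implies $\ker A\subseteq\ker B$.

Let $s^\circ\in\operatorname{int}\mathcal M_d(\mathcal K)$. Every $\Phi(s)$ vanishes on $\ker\Phi(s^\circ)$, and $\Phi\ne0$. After restricting to the orthogonal complement of this kernel, we may assume that $\Phi(s^\circ)\succ0$. By semidefinite duality, each $\tilde p\in\mathcal P_d(\mathcal K_\delta)$ then has a representation

$$
\langle s,\tilde p\rangle=\operatorname{tr}(V^{\mathsf T}\Phi(s)V)\quad\text{for all }s, \tag{3}
$$

with $V\in\mathbb R^{N\times N}$.

Put $\Phi_t(z)=\Phi(z,tz,\dots,t^dz)$ and $M(t)=\Phi_t(u)$. For $t\in T$, the map $\Phi_t$ sends $\mathcal K^*$ into $\mathbb S^N_+$, so $\ker M(t)\subseteq\ker\Phi_t(z)$ for all $z$. Choose $t_0\in(0,1)$ at which the rank of $M(t)$ takes its largest value $\rho$. Choose a set $J$ of $\rho$ indices with $M(t_0)_{JJ}\succ0$, and let $C(t)$ consist of the rows of $M(t)$ indexed by $J$.

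For $t$ near $t_0$, we have $M(t)_{JJ}\succ0$ and $\ker C(t)=\ker M(t)$. Modulo this kernel, any vector $v$ equals the vector $M(t)_{JJ}^{-1}C(t)v$ supported on $J$. Consequently,

$$
\Phi_t(z)=C(t)^{\mathsf T}\phi_t(z)C(t),\qquad
\phi_t(z):=M(t)_{JJ}^{-1}\,\Phi_t(z)_{JJ}\,M(t)_{JJ}^{-1}.
$$

The map $\phi_t$ is continuous in $t$, sends $\mathcal K^*$ into $\mathbb S^\rho_+$, and satisfies $\phi_t(u)\succ0$.

For small $h>0$, apply (3) to $\tilde p(t)=S_\delta p((t-t_0)/h)$, obtaining $V_h$. With $U_h(\tau)=C(t_0+h\tau)V_h$, we get

$$
z\bullet S_\delta p(\tau)=\operatorname{tr}\big(U_h(\tau)^{\mathsf T}\phi_{t_0+h\tau}(z)U_h(\tau)\big)\qquad(|\tau|\le1).
$$

Taking $z=u$ shows that the $U_h$ are uniformly bounded on $[-1,1]$. Their degrees are at most $d$, so they converge along a sequence $h\to0$. The limit satisfies (2) with $\phi_{t_0}$ on $[-1,1]$, and hence on $\mathbb R$. A congruence, independent of $p$, turns $\phi_{t_0}(u)$ into $I$. $\square$

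**Definition 2.1** A triple $(y,w,y')$ in $\mathbb R^n$ is a *link* if $\sigma^2y+2\sigma\tau w+\tau^2y'\in\mathcal K$ for all $\sigma,\tau\in\mathbb R$. A *chain of length $k\ge1$* is a sequence $(y_0,w_1,y_1,\dots,w_k,y_k)$ in which every $(y_{j-1},w_j,y_j)$ is a link.

A *realization* of the chain consists of a finite-dimensional real space $H$, a symmetric bilinear map $\beta:H\times H\to\mathbb R^n$ with $\beta(g,g)\in\mathcal K$ for all $g$, and vectors $g_0,\dots,g_k\in H$ such that

$$
\beta(g_j,g_j)=y_j,\qquad\beta(g_{j-1},g_j)=w_j.
$$

If $u\bullet\beta(g,g)=0$, then $\beta(g,g)=0$, and $\beta(g,\cdot)=0$ because $\mathcal K$ contains no line. Passing to a quotient, we may therefore assume that $\langle g,h\rangle:=u\bullet\beta(g,h)$ is an inner product. The formula

$$
\langle g,\phi(z)h\rangle=z\bullet\beta(g,h) \tag{4}
$$

then defines self-adjoint operators with $\phi(u)=I$ and $\phi(z)\succeq0$ for $z\in\mathcal K^*$. Conversely, the map $\phi$ of Lemma 2.2 defines such a $\beta$ through (4) on $H=\mathbb R^{\rho\times N}$, with the Frobenius inner product.

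**Lemma 2.3** *Let $\phi$ be as in Lemma 2.2, with the associated $H$ and $\beta$. For every chain of length $k\le d/2$, the chain $(S_\delta y_0,S_\delta w_1,\dots,S_\delta y_k)$ has a realization in $(H,\beta)$.*

**Proof** We place the links at widely separated scales of one polynomial. For $\lambda>1$, put $b_j=\lambda^{-j^2}\tau^j$ and

$$
p_\lambda(\tau)=\sum_{j=0}^kb_j^2\,(y_j+\lambda^{-1/2}e)+2\sum_{j=1}^kb_{j-1}b_j\,w_j .
$$

Given $\tau$, choose $j\in\{1,\dots,k\}$ with $\lambda^{2j-2}\le|\tau|\le\lambda^{2j}$, taking $j=1$ if $|\tau|<1$ and $j=k$ if $|\tau|>\lambda^{2k}$. Let $B=\max\{|b_{j-1}|,|b_j|\}$. Since $|b_i|=\lambda^{1-2i}|\tau||b_{i-1}|$, we have $|b_i|\le B/\lambda$ for $i\notin\{j-1,j\}$.

The terms of the $j$th link add up to an element of $\mathcal K$. The terms containing the other $y_i$ and $w_i$ have norm $O(B^2/\lambda)$, uniformly in $\tau$, whereas $e$ has coefficient at least $B^2\lambda^{-1/2}$. Thus $p_\lambda(\mathbb R)\subseteq\mathcal K$ for large $\lambda$.

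Let $U_\lambda$ satisfy (2) for $p_\lambda$. Taking $z=u$ gives $\|U_\lambda\|^2=O(\sum_ib_i^2)$. Hence $U_\lambda$ has degree at most $k$, and we can write $U_\lambda=\sum_ib_ig_i^\lambda$. The substitution $\tau=\lambda^{2j}\sigma$ shows that $\sum_i\lambda^{-(i-j)^2}\sigma^ig_i^\lambda$ is bounded on $|\sigma|\le1$, uniformly in $\lambda$. Its coefficient $g_j^\lambda$ is therefore bounded. Along a sequence $\lambda\to\infty$, we have $g_j^\lambda\to g_j$ for all $j$.

Finally, substitute $\tau=\lambda^{2j-1}\sigma$ with $\sigma\ne0$, so that

$$
b_i=\lambda^{j(j-1)-(i-j)(i-j+1)}\sigma^i .
$$

Dividing (2) by $\lambda^{2j(j-1)}\sigma^{2j-2}$ and passing to the limit gives

$$
S_\delta(y_{j-1}+2\sigma w_j+\sigma^2y_j)=\beta(g_{j-1}+\sigma g_j,\ g_{j-1}+\sigma g_j).
$$

Comparing coefficients proves the lemma. $\square$

**Lemma 2.4** *Suppose that, for arbitrarily small $\delta$, the cone $\mathcal K$ has a $\delta$-accurate moment matrix of some order and some degree at least $2k$. Then every chain of length at most $k$ has a realization.*

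**Proof** Fix a chain of length $k'\le k$. For each such $\delta$, take the vectors of Lemma 2.3 and put $G_{ij}=\beta(g_i,g_j)$. We have $\|g_j\|^2=u\bullet y_j$. Also, $\|\phi(z)\|\le1$ whenever $u\pm z\in\mathcal K^*$. The arrays $(G_{ij})$ are therefore bounded independently of $\delta$ and of the order. A limit point as $\delta\to0$ defines a bilinear map on $\mathbb R^{k'+1}$ under which the standard basis realizes the chain. $\square$

## 3 Characterization theorem

In this section, we show that realizing short chains forces a Jordan algebra structure and excludes the exceptional cone. We need the following result of Jordan, von Neumann and Wigner [15]; see also [12].

**Proposition 3.1** *Let $\mathcal J$ be a finite-dimensional commutative power-associative real algebra with a unit, in which a sum of squares of nonzero elements is never zero. Then $\mathcal J$ is a Euclidean Jordan algebra. A Euclidean Jordan algebra with no exceptional factor is isomorphic to a Jordan subalgebra of some $\mathbb S^r$.*

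We will define the square of a vector as a least second moment. Inequality (6) below is a form of Kadison's Schwarz inequality [16]. Recovering a Jordan product from a quadratic squaring map is an idea familiar from the work of Alfsen and Shultz [17]. Here no spectral theory is assumed.

**Lemma 3.1** *If every chain of length at most $3$ has a realization, then $\mathcal K$ is symmetric.*

**Proof** A *resolution* of $z\in\mathbb R^n$ is a finite family $(t_l,u_l)\in\mathbb R\times\mathcal K^*$ with $\sum_lu_l=u$ and $\sum_lt_lu_l=z$. For large $c$, the two pairs $(\pm c,(u\pm z/c)/2)$ form one. For $y\in\mathcal K$, let

$$
\mu(y,z)=\inf\sum_lt_l^2\,u_l\bullet y,
$$

where the infimum is over all resolutions of $z$. The function $\mu(y,\cdot)$ is finite, convex and homogeneous of degree two.

*Step 1: optimal links.* Fix $y$ and $z$. Regard the infimum as a function of the pair $(\sum_lu_l,\sum_lt_lu_l)$. This function is nonnegative and sublinear, and it is finite on $\operatorname{int}\mathcal K^*\times\mathbb R^n$. It thus has a linear minorant $(v,\zeta)\mapsto2\zeta\bullet w-v\bullet y'$ that is exact at $(u,z)$. Evaluating at $(v,tv)$ gives $v\bullet(t^2y-2tw+y')\ge0$ for all $v\in\mathcal K^*$ and $t\in\mathbb R$. So $(y,w,y')$ is a link with

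$$
2z\bullet w-u\bullet y'=\mu(y,z).
$$

We call such a link *$z$-optimal*.

In any realization, for all $g,h\in H$ and every resolution of $z$,

$$
0\le\sum_l\big\langle t_lg-h,\ \phi(u_l)(t_lg-h)\big\rangle
=\sum_lt_l^2\,u_l\bullet\beta(g,g)-2\langle\phi(z)g,h\rangle+\|h\|^2. \tag{5}
$$

The choice $h=\phi(z)g$ gives

$$
\|\phi(z)g\|^2\le\mu(\beta(g,g),z). \tag{6}
$$

If $g,h$ realize a $z$-optimal link, then equality holds in (6), because its right side equals $2\langle\phi(z)g,h\rangle-\|h\|^2\le\|\phi(z)g\|^2$.

*Step 2: $\mu$ is quadratic in $z$.* Let $(y,w,y')$ be $z$-optimal and let $(y,\tilde w,\tilde y)$ be $\tilde z$-optimal. Realize the chain $(y',w,y,\tilde w,\tilde y)$. Step 1, applied to $g_1$, gives

$$
2\mu(y,z)+2\mu(y,\tilde z)=\|\phi(z+\tilde z)g_1\|^2+\|\phi(z-\tilde z)g_1\|^2\le\mu(y,z+\tilde z)+\mu(y,z-\tilde z).
$$

Applying this inequality to $z+\tilde z$ and $z-\tilde z$ gives the reverse one. Thus $\mu(y,\cdot)$ is continuous and obeys the parallelogram law, so it is a quadratic form.

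*Step 3: $\mu$ is linear in $y$.* Let $y=y_++y_-$ with $y_\pm\in\mathcal K$. By definition, $\mu(y,z)\ge\mu(y_+,z)+\mu(y_-,z)$.

The triple $(y,y_+-y_-,y)$ is a link, since its quadratic is $(\sigma+\tau)^2y_++(\sigma-\tau)^2y_-$. Take a $z$-optimal link $(y,w,y')$ and realize the chain

$$
(y',\ w,\ y,\ y_+-y_-,\ y,\ w,\ y').
$$

The vectors $g_\pm=(g_1\pm g_2)/2$ satisfy $\beta(g_\pm,g_\pm)=y_\pm$. Step 1 now gives

$$
\mu(y,z)=\tfrac12\big(\|\phi(z)g_1\|^2+\|\phi(z)g_2\|^2\big)=\|\phi(z)g_+\|^2+\|\phi(z)g_-\|^2\le\mu(y_+,z)+\mu(y_-,z).
$$

So $\mu(\cdot,z)$ is additive and positively homogeneous on $\mathcal K$. It follows that $\mu(y,z)=Q(z)\bullet y$ for a quadratic map $Q:\mathbb R^n\to\mathcal K^*$. Let $\circ$ be the commutative bilinear product with $z\circ z=Q(z)$.

*Step 4: tight resolutions.* Every resolution of $z$ satisfies

$$
\sum_lt_l^2u_l-Q(z)\in\mathcal K^*. \tag{7}
$$

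Call the resolution *tight* if this difference is zero. Equivalently, it attains $\mu(e,z)$.

A tight resolution exists. By Carathéodory's theorem, there is a minimizing sequence for $\mu(e,z)$ with at most $3n$ terms in each resolution. Both $u_l$ and $t_l^2u_l$ are bounded along it. After passing to a subsequence, each pair $(t_l,u_l)$ either converges or has $|t_l|\to\infty$. In the second case $u_l\to0$ and $t_lu_l\to0$, so the pair can be dropped in the limit.

We claim that if $(t_l,u_l)$ is tight for $z$, then $(t_l^2,u_l)$ is tight for $Q(z)$. Choose $z$-optimal links $(e,w,y)$ and $(y,w',y')$, and realize the chain $(e,w,y,w',y')$. The right side of (5) vanishes for $(g_0,g_1)$ and for $(g_1,g_2)$. Since each $\phi(u_l)$ is positive semidefinite,

$$
\phi(u_l)g_2=t_l\phi(u_l)g_1=t_l^2\phi(u_l)g_0 .
$$

Summing over $l$ gives $g_2=\phi(Q(z))g_0$. By (6),

$$
\mu(e,Q(z))\ge\|g_2\|^2=\sum_l\langle g_2,\phi(u_l)g_2\rangle=\sum_lt_l^4\,u_l\bullet e,
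$$

which proves the claim.

*Step 5: the Jordan structure.* Take a tight resolution $(t_l,u_l)_{l=1}^r$ of $z$ with distinct $t_l$ and nonzero $u_l$. Let $A$ be the set of $\alpha\in\mathbb R^r$ for which $(\alpha_l,u_l)$ is a tight resolution of $\sum_l\alpha_lu_l$. This is the zero set of the nonnegative quadratic form

$$
\alpha\mapsto\Big(\sum_l\alpha_l^2u_l-Q\big(\textstyle\sum_l\alpha_lu_l\big)\Big)\bullet e,
$$

so it is a subspace. It contains $(t_1,\dots,t_r)$. It contains $(1,\dots,1)$, since $t^2\ge2t-1$ implies $\mu(e,u)=1$. By Step 4, it is closed under coordinatewise squaring. Hence $A$ is a unital subalgebra that separates the coordinates, and $A=\mathbb R^r$.

It follows that $u_l\circ u_l=u_l$ and $u_l\circ u_{l'}=0$ for $l\ne l'$. Every $z$ is thus a real combination of orthogonal idempotents that sum to $u$. The product is therefore power-associative, with unit $u$. If $z\ne0$, then $Q(z)=\sum_lt_l^2u_l\in\mathcal K^*\setminus\{0\}$. By Proposition 3.1, $(\mathbb R^n,\circ)$ is a Euclidean Jordan algebra.

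Its squares lie in $\mathcal K^*$. For the converse, suppose that $u\pm z\in\mathcal K^*$. Applying (7) to the resolution $(\pm1,(u\pm z)/2)$ shows that $u\pm Q(z)\in\mathcal K^*$. By iteration, the tight resolution above satisfies $\sum_lt_l^{2^j}u_l\bullet e\le1$ for every $j\ge1$. Hence $|t_l|\le1$, and $u+z=\sum_l(1+t_l)u_l$ is a square. Every element of $\mathcal K^*$ is a positive multiple of such a vector $u+z$.

Thus $\mathcal K^*$ is the cone of squares. That cone is self-dual for a suitable inner product, so $\mathcal K$ is linearly isomorphic to it. $\square$

**Lemma 3.2** *If $\mathcal K$ is symmetric and has an exceptional factor, then some chain of length $5$ has no realization.*

**Proof** Composing $\beta$ with the projection onto a factor, we may assume that $\mathcal K$ is the exceptional cone. Its elements $Y$ have nonnegative diagonal entries and $2\times2$ principal minors, and

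$$
\det Y=Y_{11}Y_{22}Y_{33}-Y_{11}|Y_{23}|^2-Y_{22}|Y_{13}|^2-Y_{33}|Y_{12}|^2+2\operatorname{Re}(Y_{12}Y_{23}Y_{31})\ge0 .
$$

This expression is invariant under permutations of the indices.

Let $c_1,c_2,c_3$ be the diagonal matrix units. Let $a[ij]$ have the octonion $a$ in position $(i,j)$, its conjugate in position $(j,i)$, and zeros elsewhere. If $i\ne j$ and $|a|=1$, then $(c_i,\frac12a[ij],c_j)$ is a link. When $g,h$ realize it, we write $g\xrightarrow{a}h$ and say that $g,h$ have types $i,j$.

We claim that

$$
g\xrightarrow{a}h\xrightarrow{b}g'\ \text{ with distinct types }i,j,k\quad\Longrightarrow\quad g\xrightarrow{ab}g'. \tag{8}
$$

Indeed, $c_i+2\tau\beta(g,g')+\tau^2c_k\in\mathcal K$ for all real $\tau$. This forces the diagonal of $\beta(g,g')$ to vanish, and then its $j$th row. So $2\beta(g,g')=c[ik]$ for an octonion $c$. The matrix $\beta(g+h+g',g+h+g')\in\mathcal K$ has determinant

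$$
-1-|c|^2+2\operatorname{Re}((ab)\bar c)=-|c-ab|^2 .
$$

Hence $c=ab$, proving (8).

Choose unit octonions with $(ab)c\ne a(bc)$, and suppose that

$$
g_0\xrightarrow{a}g_1\xrightarrow{1}g_2\xrightarrow{b}g_3\xrightarrow{1}g_4\xrightarrow{c}g_5
$$

realizes the chain with types $1,2,3,1,2,3$. Repeated use of (8) gives

$$
g_0\xrightarrow{a}g_2,\qquad g_2\xrightarrow{b}g_4,\qquad g_0\xrightarrow{ab}g_4,\qquad g_0\xrightarrow{(ab)c}g_5,
$$

and also

$$
g_1\xrightarrow{b}g_3,\qquad g_3\xrightarrow{c}g_5,\qquad g_1\xrightarrow{bc}g_5,\qquad g_0\xrightarrow{a(bc)}g_5 .
$$

These assign two different values to $\beta(g_0,g_5)$, a contradiction. $\square$

**Theorem 3.1** *(Characterization theorem) Let $\mathcal K$ be a proper cone.*

*(a) If $\mathcal K$ is symmetric and has no exceptional factor, then it has an exact moment matrix of every degree.*

*(b) Otherwise, there is $\delta_0>0$, depending only on $\mathcal K$, $e$ and $u$, such that for $0\le\delta<\delta_0$ and $d\ge10$, the cone has no $\delta$-accurate moment matrix of degree $d$, of any order. If $\mathcal K$ is not symmetric, this holds for all $d\ge6$.*

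**Proof** Part (a) is a consequence of the classical matrix moment theorem [4]. That theorem says that $s\in\mathcal M_d(\mathbb S^r_+)$ if and only if

$$
\begin{aligned}
&[s_{i+j}]_{i,j=0}^{k}\succeq0,\quad[s_{i+j+1}-s_{i+j+2}]_{i,j=0}^{k-1}\succeq0&&\text{for }d=2k,\\
&[s_{i+j+1}]_{i,j=0}^{k}\succeq0,\quad[s_{i+j}-s_{i+j+1}]_{i,j=0}^{k}\succeq0&&\text{for }d=2k+1.
\end{aligned}
$$

By Proposition 3.1, we may take $\mathcal K$ to be the cone of squares of a Jordan subalgebra $\mathcal J\subseteq\mathbb S^r$. It is self-dual for the trace inner product, so the orthogonal projection onto $\mathcal J$ sends $\mathbb S^r_+$ into $\mathcal K$. Projecting the multipliers gives

$$
\mathcal M_d(\mathcal K)=\mathcal J^{d+1}\cap\mathcal M_d(\mathbb S^r_+).
$$

This yields an exact moment matrix of order $r(d+1)$.

For (b), suppose that no such $\delta_0$ exists. If $\mathcal K$ is not symmetric, Lemma 2.4 with $k=3$ contradicts Lemma 3.1. If $\mathcal K$ is symmetric with an exceptional factor, Lemma 2.4 with $k=5$ contradicts Lemma 3.2. $\square$

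**Remark 3.1** Some restriction on $d$ is needed, because $\mathcal M_1(\mathcal K)$ is isomorphic to $\mathcal K^*\times\mathcal K^*$. We do not claim that $6$ and $10$ are the least possible degrees.

## 4 Lower bound theorem

Second-order cones have exact moment matrices by Theorem 3.1(a). In this section, we show that these matrices must be large, even when an error is allowed. For $\mathcal K=\mathcal E^n_+$, the shrunken cone is $\{(y_0;\bar y):\|\bar y\|\le(1-\delta)y_0\}$.

Dimension bounds for nearly anticommuting matrices are known from the theory of XOR games [18, 19]. There, one state satisfies all the relations approximately. Lemma 2.3 supplies a different vector for each word, so we first remove this dependence by an entropy argument. The last step follows Nayak's argument for random access codes [20].

A *density matrix* is a positive semidefinite matrix of trace one. We write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms. The following inequalities are from [21] and [22], respectively.

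**Proposition 4.1** *For density matrices $P$ and $P'$,*

$$
\|P-P'\|_1^2\le2\operatorname{tr}P(\ln P-\ln P'),\qquad
\|P^{1/2}-P'^{1/2}\|_F^2\le\|P-P'\|_1 .
$$

*In the first inequality, the range of $P$ is assumed to lie in that of $P'$.*

**Lemma 4.1** *Let $\omega_1,\dots,\omega_L$ be independent random variables with finite ranges, and let $P$ be a density matrix of order $\rho$ depending on them. Let $Z_j$ be an orthogonal matrix depending only on $\omega_1,\dots,\omega_{j-1}$, and put $Q_j=Z_jPZ_j^{\mathsf T}$. Then*

$$
\frac1L\sum_{j=1}^L\mathbb E\,\big\|\mathbb E[Q_j\mid\omega_j]-\mathbb EQ_j\big\|_1\le\sqrt{\frac{2\ln\rho}{L}} .
$$

**Proof** Let $P_j=\mathbb E[P\mid\omega_1,\dots,\omega_j]$. By independence,

$$
\mathbb E[Q_j\mid\omega_j]-\mathbb EQ_j=\mathbb E\big[Z_j(P_j-P_{j-1})Z_j^{\mathsf T}\mid\omega_j\big].
$$

So the $j$th summand is at most $\mathbb E\|P_j-P_{j-1}\|_1$.

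Put $\eta_j=-\mathbb E\operatorname{tr}P_j\ln P_j\in[0,\ln\rho]$. Since $(P_j)$ is a martingale, Proposition 4.1 gives $\mathbb E\|P_j-P_{j-1}\|_1^2\le2(\eta_{j-1}-\eta_j)$. Summing over $j$ and applying the Cauchy–Schwarz inequality proves the lemma. $\square$

**Theorem 4.1** *(Lower bound theorem) Let $n\ge3$, and let*

$$
L=\Big\lfloor\min\Big\{n-2,\ \sqrt{d/10},\ \tfrac1{14}\delta^{-1/4}\Big\}\Big\rfloor,
$$

*where the last term is omitted if $\delta=0$. Every $\delta$-accurate moment matrix of degree $d$ for $\mathcal E^n_+$ has order*

$$
N\ge\tfrac12\exp(L/200).
$$

**Proof** The bound is trivial for $L<3$, so let $L\ge3$. Put $k=L(4L+3)\le5L^2$ and $\gamma=\sqrt{2\delta}$. Then

$$
2k\le d,\qquad5k\gamma\le25\sqrt2/196<0.2 .
$$

Let $\phi$ be given by Lemma 2.2. Choose orthonormal vectors $\bar e_0,\dots,\bar e_L\in\mathbb R^{n-1}$ and put $X_a=\phi((0;\bar e_a))\in\mathbb S^\rho$. Positivity of $\phi$ gives the operator norm bound

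$$
\Big\|\sum_a\zeta_aX_a\Big\|\le\|\zeta\|\qquad(\zeta\in\mathbb R^{L+1}). \tag{9}
$$

Let $O_a=\operatorname{sign}(X_a)$, with $\operatorname{sign}0=1$. This is a symmetric matrix with $O_a^2=I$.

*Step 1: words.* Each $(e,(0;\bar e_a),e)$ is a link. By Lemma 2.3, every word of length $k$ in the letters $0,\dots,L$ has a *path*: a sequence of unit vectors $g_0,\dots,g_k\in H$ in which two consecutive vectors $g,g'$, separated by the letter $a$, satisfy $\langle g,X_ag'\rangle=1-\delta$.

This relation is symmetric in $g$ and $g'$. Together with $(O_a-X_a)^2\preceq I-X_a^2$, it implies

$$
\|g'-X_ag\|\le\gamma,\qquad\langle g,(I-X_a^2)g\rangle\le\gamma^2,\qquad\|O_ag-X_ag\|\le\gamma. \tag{10}
$$

Suppose that $g$ lies between distinct letters $a$ and $b$. By (9), the matrices $B_\pm=I-\frac12(X_a\pm X_b)^2$ satisfy $0\preceq B_\pm\preceq I$. Hence

$$
\|B_+g\|^2+\|B_-g\|^2\le\langle g,(2I-X_a^2-X_b^2)g\rangle\le2\gamma^2 .
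$$

Since $B_--B_+=X_aX_b+X_bX_a$, we obtain

$$
\|(X_aX_b+X_bX_a)g\|\le2\gamma. \tag{11}
$$

*Step 2: blocks.* Let $\omega=(\chi,b)\in\{\pm1\}^L\times\{1,\dots,L\}$. Put $a_l=l$ if $\chi_l=1$, and $a_l=0$ otherwise. Define

$$
Y_\chi=X_{a_L}\cdots X_{a_1},\qquad\theta=(-1)^{L-1}\chi_b,\qquad W_\omega=\theta\,Y_\chi^{\mathsf T}X_bY_\chi O_b .
$$

These matrices have norm at most one, and $\theta=(-1)^{\#\{l:\,a_l\ne b\}}$. The *block* of $\omega$ is the following word of length $4L+3$:

$$
b\,b\,a_1\ \ b\,b\,a_2\ \cdots\ b\,b\,a_L\ \ b\,b\ \ a_L\cdots a_1\ \ b .
$$

In a path through this block, let $v_l$ be the vector in position $3l-1$, for $1\le l\le L+1$, counting the initial vector as position $0$. For $l\le L$, it lies between the letters $b$ and $a_l$. By (10) and (11),

$$
\|v_{l+1}-X_{a_l}v_l\|\le3\gamma,\qquad\|X_bv_{l+1}-\theta_lX_{a_l}X_bv_l\|\le5\gamma,
$$

where $\theta_l=1$ if $a_l=b$, and $\theta_l=-1$ otherwise. Iterating, and using the last inequality in (10) once, we get

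$$
\|X_bv_{L+1}-X_bY_\chi v_1\|\le3L\gamma,\qquad
\|X_bv_{L+1}-\theta Y_\chi O_bv_1\|\le(5L+1)\gamma .
$$

Also, $\|X_bv_{L+1}\|^2\ge1-\gamma^2$. Therefore

$$
\langle v_1,W_\omega v_1\rangle\ge1-\gamma^2-(8L+1)\gamma\ge1-k\gamma. \tag{12}
$$

Choose $\omega_1,\dots,\omega_L$ independently and uniformly, and let $b_j$ be the second component of $\omega_j$. Concatenate their blocks, and fix a path $g_0,\dots,g_k$ for each outcome.

Starting from $g_0$, apply the matrices $O_a$ along the word. By (10), the resulting sequence stays within $2k\gamma$ of the path. The product of these matrices over the $j$th block cancels to $O_{b_j}$. Thus the sequence passes through the unit vectors

$$
h_0=g_0,\qquad h_j=O_{b_j}h_{j-1},
$$

and equals $h_{j-1}$ at the position of $v_1$ in the $j$th block. By (12),

$$
\langle h_{j-1},W_{\omega_j}h_{j-1}\rangle\ge1-5k\gamma>0.8. \tag{13}
$$

*Step 3: removing the dependence on the word.* Put $\alpha=\sqrt{2\ln\rho/L}$. Each $h_jh_j^{\mathsf T}$ is a density matrix of order $\rho$. Apply Lemma 4.1 with $P=h_0h_0^{\mathsf T}$ and $Q_j=h_{j-1}h_{j-1}^{\mathsf T}$. Apply it again, with the variables in reverse order, to $P=h_Lh_L^{\mathsf T}$ and the matrices $h_jh_j^{\mathsf T}$. We obtain an index $j$ for which

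$$
\Sigma_\omega=\mathbb E[h_{j-1}h_{j-1}^{\mathsf T}\mid\omega_j=\omega],\qquad
\Sigma'_\omega=\mathbb E[h_jh_j^{\mathsf T}\mid\omega_j=\omega]=O_b\Sigma_\omega O_b
$$

and their means $\Sigma,\Sigma'$ satisfy

$$
\mathbb E\|\Sigma_\omega-\Sigma\|_1+\mathbb E\|\Sigma'_\omega-\Sigma'\|_1\le2\alpha .
$$

With (13), this gives

$$
\mathbb E\operatorname{tr}(W_\omega\Sigma)>0.8-2\alpha,\qquad\mathbb E\|O_b\Sigma O_b-\Sigma'\|_1\le2\alpha .
$$

Let $R=\Sigma^{1/2}$ and $R'=\Sigma'^{1/2}$. Proposition 4.1 gives $\mathbb E\|O_bR-R'O_b\|_F\le\sqrt{2\alpha}$. In the Frobenius inner product, $\operatorname{tr}(W_\omega\Sigma)=\theta\langle X_bY_\chi R,\,Y_\chi O_bR\rangle$. Replacing $O_bR$ by $R'O_b$, we conclude that

$$
\mathbb E\,\theta\,\big\langle X_b(Y_\chi R)O_b,\ Y_\chi R'\big\rangle>0.8-2\alpha-\sqrt{2\alpha}. \tag{14}
$$

*Step 4: an upper bound for the same quantity.* The vector $2^{-1/2}(Y_\chi R,Y_\chi R')$ has norm at most one and does not depend on $b$. Add a coordinate to make it a unit vector $\psi_\chi\in\mathbb R^{2\rho^2+1}$, and put $P=\psi_\chi\psi_\chi^{\mathsf T}$.

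The map $C_b:A\mapsto X_bAO_b$ is a contraction for the Frobenius norm. The inner product in (14) equals $\operatorname{tr}(D_bP)$, where

$$
D_b=\begin{pmatrix}0&C_b^{\mathsf T}\\ C_b&0\end{pmatrix}\oplus0,\qquad\|D_b\|\le1 .
$$

For fixed $b$, the sign $\chi_b$ has mean zero, so

$$
\big|\mathbb E\,\chi_b\operatorname{tr}(D_bP)\big|\le\mathbb E\,\big\|\mathbb E[P\mid\chi_b]-\mathbb EP\big\|_1 .
$$

Average over $b$, and apply Lemma 4.1 to $\chi_1,\dots,\chi_L$ with $Z_j=I$. Comparison with (14) yields

$$
0.8<2\alpha+\sqrt{2\alpha}+\sqrt{2\ln(2\rho^2+1)/L}.
$$

Suppose that $\ln(2N)<L/200$. Since $\rho\le N$ and $2\rho^2+1\le4N^2$, the three terms on the right are less than $0.2$, $0.448$ and $0.142$. Their sum is less than $0.8$, a contradiction. $\square$

**Corollary 4.1** *Let $n\ge3$, $d=10n^2$ and $0\le\delta\le(14n)^{-4}$. The least order $N$ of a $\delta$-accurate moment matrix of degree $d$ for $\mathcal E^n_+$ satisfies*

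$$
\tfrac12\exp\big((n-2)/200\big)\le N\le(d+1)\,2^{\lceil n/2\rceil}.
$$

*In particular, $N=2^{\Theta(n)}$, although the moment cone has dimension $O(n^3)$.*

**Proof** The lower bound is Theorem 4.1. For the upper bound, there are $n-1$ anticommuting real symmetric involutions of order $r=2^{\lceil n/2\rceil}$. Together with $I$, they span a copy of the Jordan algebra of $\mathcal E^n_+$. The proof of Theorem 3.1(a) then gives order $r(d+1)$. $\square$

**Remark 4.1** Auxiliary variables change the situation. For a symmetric cone of dimension $n$, the linear map determined by $vv^{\mathsf T}\mapsto v\circ v$ sends $\mathcal M_d(\mathbb S^n_+)$ onto $\mathcal M_d(\mathcal K)$. This gives a lifted description of order $n(d+1)$. Our theorems therefore show when extra variables are unavoidable; they are not statements of computational hardness. We do not know whether the exponents of $d$ and $\delta$ in Theorem 4.1 are optimal.

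## 5 An illustrative example

The constant $\delta_0$ of Theorem 3.1 was obtained by compactness. We now find its best value for the cones

$$
\mathcal K^{(p)}=\{(y_0;\bar y)\in\mathbb R\times\mathbb R^2:\|\bar y\|_p\le y_0\},\qquad1\le p\le\infty,
$$

with $e=u=(1;0)$.

**Proposition 5.1** *Let $d\ge4$ and $0\le\delta<1$. The cone $\mathcal K^{(p)}$ has a $\delta$-accurate moment matrix of degree $d$ if and only if*

$$
\delta\ge1-2^{-|1/2-1/p|}.
$$

*When this holds, order $2(d+1)$ suffices.*

**Proof** Let $p'$ be the conjugate exponent, and put $\kappa=2^{|1/2-1/p|-1/2}$. For $p\ge2$, take

$$
w=\kappa(1,1),\quad w'=\kappa(1,-1),\quad z=(1,0),\quad z'=(0,1).
$$

For $p<2$, interchange the pairs $(w,w')$ and $(z,z')$. In both cases, $w,w'$ have unit $p$-norm, $z,z'$ have unit $p'$-norm, and

$$
z\bullet w=z\bullet w'=z'\bullet w=-z'\bullet w'=\kappa .
$$

Suppose that a $\delta$-accurate moment matrix exists. Apply Lemma 2.3 to the chain $(e,(0;w),e,(0;w'),e)$, obtaining unit vectors $g_0,g_1,g_2$. The operators $X=\phi((0;z))$ and $X'=\phi((0;z'))$ are contractions. The computation behind Tsirelson's inequality [23] gives

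$$
4\kappa(1-\delta)=\langle Xg_1,g_0+g_2\rangle+\langle X'g_1,g_0-g_2\rangle\le\|g_0+g_2\|+\|g_0-g_2\|\le2\sqrt2 .
$$

Hence $1-\delta\le2^{-|1/2-1/p|}$.

Conversely, suppose that this inequality holds. The largest disc centered at the origin inside the unit $p$-ball contains that ball scaled by $1-\delta$. The cone $\mathcal C$ over this disc therefore satisfies $\mathcal K^{(p)}_\delta\subseteq\mathcal C\subseteq\mathcal K^{(p)}$. Since $\mathcal C$ is isomorphic to $\mathbb S^2_+$, it has an exact moment matrix of order $2(d+1)$. This matrix is $\delta$-accurate for $\mathcal K^{(p)}$. $\square$

Thus, for these cones and $d\ge4$, no moment matrix of any order is more accurate than the one obtained from the inscribed second-order cone.
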